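\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hx}{\hat{x}}
\newcommand{\bA}{\bar{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\n}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\la}{\lambda_{\mathrm{async}}}
\newcommand{\ls}{\lambda_{\mathrm{sync}}}
\allowdisplaybreaks

\begin{document}

\title{Same Quality, Problem by Problem -- For Random Linear Iterations, Synchrony Is the Worst Oblivious Causal Schedule of a Given Overlap}
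\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hannah and Yin argued that asynchronous algorithms perform more iterations per second than synchronous ones at no loss in quality. Their comparison is between worst-case bounds over a class of problems, so it does not say which algorithm is faster on a given problem. We compare the two algorithms on the same problem.

Consider any iteration that subtracts IID random linear functions of outdated iterates, with finite second moments. No symmetry, monotonicity or contractivity is assumed. Suppose the schedule is oblivious (independent of the samples) and causal (as when nodes read snapshots), and that each update overlaps at most $B-1$ others in conditional expectation. We prove that the total mean-square error is at most that of the synchronous algorithm with batch size $B$, from every starting point and in every quadratic error measure. Hence one spectral radius decides exactly whether all such schedules converge. Delay $\tau$ is never worse than batch size $2\tau+1$, and this constant is sharp. Weighted versions transfer convergence rates and iteration counts.

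In the IID timing model of Hannah and Yin with $p$ nodes, this gives an $\Omega(\ln p)$ asymptotic speedup in running time, after a constant rescaling of the step, on every linear problem whose synchronous rate per round is below and close to $1$. For ARock on nonlinear nonexpansive operators with $m$ blocks, step size below $1$, and delays $\tau$ at most a small multiple of $m$, we show that the two trajectories stay within relative mean-square distance $\cO(\tau/m)$ for all time. This order is also sharp.
\end{abstract}

\section{Introduction}

An asynchronous algorithm never waits for its slowest node, and pays for this by computing with outdated information. Hannah and Yin \cite{HY} weighed these two effects for the block fixed-point algorithm ARock \cite{ARock}. In their timing model, $p$ asynchronous nodes complete $\Theta(\ln p)$ times as many updates per second as $p$ synchronous nodes. They also showed that, for moderate delays, the two algorithms have asymptotically the same worst-case iteration complexity over all $r$-Lipschitz operators with $r<1$.

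These facts do not imply that the asynchronous algorithm wins on the problem one wants to solve. The Lipschitz constant can be a poor description of that problem. The synchronous algorithm may converge quickly when $r=1$, or even when $r>1$. It may profit from its starting point, or from the way error is measured. A worst-case theorem leaves open whether delays destroy these advantages. We show that for linear problems they do not, whatever their source.

\subsection{Main argument}\label{ssec:arg}

\begin{enumerate}
\item A synchronous algorithm also uses outdated information: each update in a batch of size $B$ overlaps $B-1$ others. Among all oblivious causal schedules with at most this overlap, the synchronous one has the largest total error, on every random linear iteration (Theorem~\ref{thm:worst}).
\item With a little slack in the overlap, the comparison can be localized in time. It then transfers iteration counts with a factor $1+o(1)$ (Theorem~\ref{thm:count}).
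\item With IID job times as in \cite{HY}, $p$ asynchronous nodes have overlap below $3p$. On slowly converging linear problems they therefore lose at most a constant factor in quality against $p$ synchronous nodes. For ARock on affine nonexpansive operators with $p=o(m)$, the factor is $1+o(1)$ (Theorem~\ref{thm:nodes}). The gain in iterations per second is unbounded as $p$ grows.
\end{enumerate}

For nonlinear nonexpansive operators, the problem-by-problem comparison holds down to relative accuracy of order $\tau/m$, and can fail below it (Theorem~\ref{thm:nonlinear}).

\subsection{Random linear iterations, and their generality}

Until Section~\ref{sec:nonlinear}, $\HH$ is a finite-dimensional Euclidean space. No constant depends on its dimension. Let $A_0,A_1,\ldots$ be IID copies of a random matrix $A$ with $\EE\n{A}^2<\infty$, and let $\bA=\EE A$. The serial iteration is $x^{k+1}=x^k-A_kx^k$.

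For ARock, $\HH=\HH_1\times\cdots\times\HH_m$ has block projections $\Pi_i$, and $S=I-T$. If $T$ is affine with a fixed point, which we move to the origin, then
\begin{equation}\label{eq:arock}
A=\eta\,\Pi_iS,\qquad i\text{ uniform on }\{1,\ldots,m\}.
\end{equation}
Randomized Gauss--Seidel and Kaczmarz on consistent systems also have this form. An affine update $Ax-b$, as in least-squares SGD, becomes linear after appending a constant coordinate. A stationary mini-batch method with momentum has rounds of the form $y\mapsto Fy-\frac1B\sum_{l=1}^BC_ly$ on an enlarged state. It corresponds to $A_l=(I-F+C_l)/B$, and its asynchronous version applies outdated increments to the whole state.

\subsection{Setup}

\subsubsection{Delayed iterates}

A \textbf{job} reads the solution vector and computes one update. Jobs are numbered in the order of their reads. Job $k$ misses the updates in a set $J_k\subset\{0,\ldots,k-1\}$ and sees those in the complement $C_k=\{0,\ldots,k-1\}\setminus J_k$. The sequence $(J_k)$ is the \textbf{schedule}.

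\begin{defn}[The two algorithms]
The asynchronous algorithm with step multiplier $s\in(0,1]$ is
\begin{equation}\label{eq:async}
\hx^k=x^0-\sum_{l\in C_k}\Delta^l,\qquad \Delta^k=sA_k\hx^k .
\end{equation}
The synchronous algorithm with batch size $B$ starts from $y^0=x^0$ and is
\begin{equation}\label{eq:sync}
y^{n+1}=M_ny^n,\qquad M_n=I-\sum_{l=nB}^{nB+B-1}A_l .
\end{equation}
\end{defn}

The vectors $\hx^k$ are the states that the nodes actually read. We also use $x^k=x^0-\sum_{l<k}\Delta^l$. For $P\succeq0$ write $\ip{x,y}_P=\ip{x,Py}$ and $\n{x}_P^2=\ip{x,x}_P$. On symmetric matrices define
\[
\Phi(P)=\EE[M_0^TPM_0],\qquad\text{so that}\qquad \EE\n{y^n}_Q^2=\ip{x^0,\Phi^n(Q)x^0}.
\]
Let $R_B$ be the spectral radius of $\Phi$. The synchronous algorithm converges to $0$ in mean square from every starting point if and only if $R_B<1$.

\subsubsection{Schedules}

\begin{asmp}[Oblivious schedule]\label{as:obl}
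The schedule is adapted to a filtration $(\cS_k)$, and $\cS_\infty$ is independent of $(A_k)_{k\ge0}$.
\end{asmp}

\begin{defn}[Causality and overlap]
A schedule is \textbf{causal} if $l\in C_k$ implies $C_l\subset C_k$. For $\theta\ge0$ let
\[
\omega(\theta)=\sup_l\ \operatorname*{ess\,sup}\ \EE\Big[\,|J_l|+\sum_{k>l}e^{\theta(k-l)}\mathbf 1\{l\in J_k\}\ \Big|\ \cS_l\Big].
\]
The \textbf{overlap} of the schedule is $\omega(0)$.
\end{defn}

The overlap counts the jobs that a given job misses, together with those that miss it. Delays need not be bounded, independent or identically distributed. The synchronous algorithm is the causal schedule $J_k=\{B\lfloor k/B\rfloor,\ldots,k-1\}$ with $s=1$. It has overlap $B-1$, and $\hx^k=y^{\lfloor k/B\rfloor}$. Reads $\hx^k=x^{k-j(k)}$ with $j(k)\le\tau$ form a causal schedule with overlap at most $2\tau$.

\begin{rem}[Scope]
Assumption~\ref{as:obl} excludes delays that depend on the sampled block. It also excludes the general blockwise delay vectors of \cite{HY}, for which the missed set depends on the blocks updated. Section~\ref{sec:nonlinear} treats both, with a weaker conclusion.
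\end{rem}

\subsection{Lyapunov functions}

The Lyapunov function of \cite{HY} is built on the Euclidean distance to the solution, which is why it sees only the Lipschitz constant. We use instead the total future error of the synchronous algorithm on the problem at hand, $\sum_n\ip{x,\Phi^n(Q)x}$. We never compute this quadratic form. The estimates for the delay hold in every quadratic seminorm with the same constant, so they hold in this one.

\subsection{Structure of the paper}

Section~\ref{sec:new} states the results for linear iterations and discusses related work. Section~\ref{sec:linear} proves them. Section~\ref{sec:nonlinear} states and proves the result for nonlinear operators. Three auxiliary results are proved in the appendix.

\section{New results}\label{sec:new}

\subsection{Implementation setup}\label{ssec:impl}

A server holds the solution vector, and $p$ nodes start one job each at time $0$. When a node finishes, the server applies its update. The node then reads a snapshot and starts a new job. Thus $J_k$ is the set of jobs still running when job $k$ starts.

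\begin{asmp}[Job times]\label{as:time}
The job times are IID copies of a positive random variable $D$, independent of $(A_k)$. Either $D$ is constant, with ties resolved in starting order, or $D$ has a continuous distribution with $\PP[D>t+t']\le\PP[D>t]\,\PP[D>t']$ for all $t,t'\ge0$. Set $c=2$ if $D$ is constant or exponential, and $c=3$ otherwise.
\end{asmp}

The inequality holds whenever the survival function is log-concave. This covers the balanced model of \cite{HY}, in which $D$ is a constant $D_0$ plus two independent exponentials of mean $\sigma$.

\begin{lem}[Overlap of $p$ nodes]\label{lem:nodes}
Under Assumption~\ref{as:time} the schedule is oblivious and causal. For an absolute constant $C$,
\[
\omega(\theta)\le c(p-1)+C\theta p^2\qquad\text{for }0\le\theta\le 1/(2p).
\]
Job $k$ starts at expected time at most $k\,\EE D/p$.
\end{lem}

\subsection{The synchronous schedule is the worst}

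From now on $\beta\ge B$ is a real number, and the asynchronous algorithm uses
\[
s=B/\beta .
\]
We compare $\beta$ asynchronous jobs with one synchronous round. The main case is $\beta=B$, where the two algorithms have the same step size and do the same work.

\begin{thm}[Comparison of total errors]\label{thm:worst}
Let Assumption~\ref{as:obl} hold.
\begin{enumerate}
\item[(a)] If the schedule is causal and $\beta\ge1+\omega(0)$, then for every $x^0$ and every $Q\succeq0$,
\begin{equation}\label{eq:total}
\sum_{k=0}^\infty\EE\n{\hx^k}_Q^2\ \le\ \beta\sum_{n=0}^\infty\EE\n{y^n}_Q^2 .
\end{equation}
For $\beta=B$, the synchronous schedule gives equality.
\item[(b)] Let $s=1$. Then $\EE\n{\hx^k}^2\to0$ for every $x^0$ and every oblivious causal schedule of overlap at most $B-1$ if and only if $R_B<1$.
\item[(c)] Without causality, \eqref{eq:total} holds provided $\beta\ge\max\{2B,\,1+2\omega(0)\}$.
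\end{enumerate}
\end{thm}

A priori, the property in (b) concerns all products of a family of switching matrices on an enlarged state space. The theorem reduces it to one eigenvalue computation with no delays in it.

Part (a) shows that snapshots delayed by at most $\tau$ are no worse than batches of size $2\tau+1$. It also shows that $p$ nodes with exponential job times are no worse than batches of size $2p-1$. The threshold in (a) cannot be lowered.

\begin{prop}[Sharpness]\label{prop:sharp}
Let every read have delay $\tau$, so that $\omega(0)=2\tau$, and let $B\le\beta<2\tau+1$. There is a deterministic $2\times2$ matrix $A$ with $R_B<1$ for which $\hx^k$ is unbounded.
\end{prop}

\subsection{Iteration complexity}

The next result concerns a given accuracy. It does not require convergence to $0$, so it also applies to noisy problems at accuracies above their noise floor. Its full version is Theorem~\ref{thm:weighted}.

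\begin{thm}[Transfer of iteration counts]\label{thm:count}
Let the schedule be oblivious and causal, and fix $x^0$, $Q\succeq0$ and $\delta\in(0,1]$. Suppose that $\EE\n{y^n}_Q^2\le\bar E$ for all $n$, and $\EE\n{y^n}_Q^2\le\eps$ for all $n\ge N$, where $0<\eps\le\bar E$. If $\beta\ge1+(1+\delta)\,\omega\big(1/(\beta\sqrt N)\big)$, then
\[
\EE\n{\hx^k}_Q^2\le(1+o(1))\,\eps\qquad\text{for some }k\le(1+o(1))\,\beta N .
\]
The $o(1)$ terms depend only on $\delta$ and on the ratio $N/\ln^2(e\bar E/\eps)$, and they tend to $0$ as this ratio tends to infinity.
\end{thm}

\subsection{Completing the main argument}

We now give both algorithms the same number $p$ of nodes. Their convergence exponents per job on the given problem are
\[
\la=\liminf_{k\to\infty}\frac{-1}{k}\ln\sup_{\n{x^0}=1}\EE\n{\hx^k}^2,\qquad
\ls=\lim_{n\to\infty}\frac{-1}{np}\ln\sup_{\n{x^0}=1}\EE\n{y^n}^2 .
\]
For ARock, the synchronous algorithm of \cite{HY} samples without replacement:
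\begin{equation}\label{eq:subset}
y^{n+1}=y^n-\eta\sum_{i\in U_n}\Pi_iSy^n,\qquad U_n\text{ IID uniform $p$-subsets of }\{1,\ldots,m\}.
\end{equation}

\begin{thm}[Equal numbers of nodes]\label{thm:nodes}
Let Assumption~\ref{as:time} hold.
\begin{enumerate}
\item[(a)] For every $\eps\in(0,1]$ there is $\gamma>0$, depending only on $\eps$, with the following property. For every $p$ and every $A$ with $1-\gamma\le R_p<1$, the multiplier $s=1/(c+\eps)$ gives
\[
\la\ge\frac{\ls}{c+2\eps},
\]
where $\ls$ refers to \eqref{eq:sync} with $B=p$.
\item[(b)] Fix $\eta\in(0,1)$. Let $T$ be affine and nonexpansive with a unique fixed point. Compare ARock, that is, \eqref{eq:arock} with $s=1$, with \eqref{eq:subset}. Then
\[
\la\ge\Big(1-\cO\Big(\frac1{\ln(m/p)}\Big)\Big)\ls\qquad\text{as }m/p\to\infty,
\]
with constants that depend only on $\eta$.
\end{enumerate}
\end{thm}

A synchronous round takes expected time $\EE\max_{i\le p}D_i$. By Lemma~\ref{lem:nodes}, as the target accuracy tends to $0$, the ratio of synchronous to asynchronous expected running time is therefore asymptotically at least
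\[
\frac{\la}{\ls}\cdot\frac{\EE\max_{i\le p}D_i}{\EE D}.
\]
In the model of \cite{HY} the second factor is at least $(D_0+\sigma\ln p)/(D_0+2\sigma)$. For a fixed job-time distribution, part (a) thus gives an $\Omega(\ln p)$ speedup on each problem that it covers. It needs no relation between $p$ and the size of the problem.

\subsection{Related work}

Feyzmahdavian and Johansson \cite{FJ} extended the range of near-linear speedup for ARock from the delays of order $\sqrt m$ in \cite{HY} to delays $o(m)$. Their rates are stated in terms of the contraction modulus. Theorem~\ref{thm:nodes}(b) covers the same range and is stated in terms of the true synchronous rate of each affine operator.

The closest work concerns the analogy between delays and batches. Arjevani, Shamir and Srebro \cite{ASS} observed that their bounds for delayed SGD on convex quadratics match the mini-batch bounds. This was extended to wider classes in \cite{SK,SMJ}, and to bounds that depend on the number of nodes in \cite{KSJ,MBEW}. These papers compare guarantees for a class of objectives, up to constant or logarithmic factors. To our knowledge, an inequality between the errors themselves, valid for every random linear iteration, is new. Attia, Gaash and Koren \cite{AGK} transfer guarantees in a black-box way by assembling mini-batches asynchronously. We analyze the plain algorithm, which applies every update on arrival.

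For symmetric positive definite systems, sufficient conditions and rates for asynchronous randomized Gauss--Seidel appear in \cite{ADG,CM}. Giladi et al.\ \cite{GNHS} study the stability of the mean dynamics of delayed SGD near a minimum. The classical necessary and sufficient condition of Chazan and Miranker \cite{ChM}, that the entrywise absolute value of the iteration matrix has spectral radius below $1$, concerns arbitrary update orders and arbitrary bounded delays. Theorem~\ref{thm:worst}(b) is an exact criterion for random updates at a prescribed level of parallelism.

Several of our tools are borrowed. The auxiliary sequence $x^k$ comes from the perturbed iterate analysis of \cite{Mania}, and numbering by reads comes from \cite{LPL}. Bounded overlap is the measure of asynchrony in \cite{CCT}. Splitting missed updates into a mean and a martingale part is common; see \cite{SK,FJ,CM}. Using a total future cost as a Lyapunov function is standard in stochastic control. Lemma~\ref{lem:kingman} adapts a convexity argument of Kingman \cite{King}.

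\section{Analysis of linear iterations}\label{sec:linear}

We begin with the full version of Theorem~\ref{thm:count}.

\begin{thm}[Weighted comparison]\label{thm:weighted}
Let the schedule be oblivious and causal. Let $\delta\in(0,1]$, $0\le\theta\le\delta/(80\beta)$ and $\beta\ge1+(1+\delta)\omega(\theta)$. Let $w:\mathbb R\to(0,\infty)$ be a $C^2$ function with $|w'|\le\theta w$ and $|w''|\le\theta^2w$. Put $\kappa=40\beta\theta^2/\delta$. Then for every $x^0$ and $Q\succeq0$,
\begin{equation}\label{eq:weighted}
\sum_{k=0}^\infty e^{-\kappa k}w(k)\,\EE\n{\hx^k}_Q^2\ \le\ e^{3\theta\beta}\,\beta\sum_{n=0}^\infty w(\beta n)\,\EE\n{y^n}_Q^2 .
\end{equation}
\end{thm}

The loss $\kappa$ is quadratic in $\theta$. This is what preserves the leading constants in rates and iteration counts.

\subsection{Preliminary results}

Split each update into its mean and its noise, and do the same for the missed updates:
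\[
g^k=s\bA\hx^k,\qquad \nu^k=s(A_k-\bA)\hx^k,\qquad G^k=\sum_{l\in J_k}g^l,\qquad Z^k=\sum_{l\in J_k}\nu^l .
\]
Then $x^{k+1}=x^k-g^k-\nu^k$ and $x^k=\hx^k-G^k-Z^k$. The matrix $A_k$ is independent of the schedule and of $A_0,\ldots,A_{k-1}$. By induction all these vectors are square integrable, and given $\cS_\infty$ the $\nu^k$ are martingale differences. Let $\cD(P)=(\Phi(P)-P)/\beta$.

\begin{lem}\label{lem:step}
For every $P\succeq0$,
\begin{align}
\EE\ip{\hx^k,\cD(P)\hx^k}&=\EE\big[-2\ip{\hx^k,g^k}_P+s^{-1}\n{\nu^k}_P^2+\beta\n{g^k}_P^2\big],\label{eq:gen}\\
\EE\n{x^{k+1}}_P^2-\EE\n{x^k}_P^2&=\EE\big[\ip{\hx^k,\cD(P)\hx^k}-(s^{-1}-1)\n{\nu^k}_P^2\notag\\
&\qquad\quad-(\beta-1)\n{g^k}_P^2+2\ip{G^k+Z^k,g^k}_P\big].\label{eq:step}
\end{align}
\end{lem}

\begin{proof}
For fixed $x$, independence within a batch gives
\[
\EE\n{M_0x}_P^2=\n{x-B\bA x}_P^2+B\,\EE\n{(A-\bA)x}_P^2 .
\]
Subtract $\n x_P^2$, divide by $\beta$ and use $B=s\beta$ to obtain \eqref{eq:gen}. The left side of \eqref{eq:step} equals $\EE[-2\ip{x^k,g^k}_P+\n{g^k}_P^2+\n{\nu^k}_P^2]$. Substitute $x^k=\hx^k-G^k-Z^k$ and use \eqref{eq:gen}.
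\end{proof}

The synchronous error may be summable from some starting points and not from others. The next lemma removes this difficulty.

\begin{lem}\label{lem:inv}
Let $a_n>0$ with $\sup_n a_n/a_{n+1}<\infty$. The subspace $V=\{x:\sum_na_n\ip{x,\Phi^n(Q)x}<\infty\}$ satisfies $AV\subset V$ almost surely.
\end{lem}

\begin{proof}
For $x\in V$ we have $\EE\sum_na_n\ip{M_0x,\Phi^n(Q)M_0x}=\sum_na_n\ip{x,\Phi^{n+1}(Q)x}<\infty$. Hence $M_0x\in V$ almost surely. If $\Pi$ is the projection onto $V^\perp$, then
\[
0=\EE\n{\Pi M_0x}^2=B^2\n{\Pi\bA x}^2+B\,\EE\n{\Pi(A-\bA)x}^2 .
\]
So $Ax\in V$ almost surely. Apply this to a basis of $V$.
\end{proof}

In proving \eqref{eq:total} or \eqref{eq:weighted} we may assume that the right side is finite. Then $x^0\in V$, with $a_n=1$ or $a_n=w(\beta n)$, and both algorithms stay in $V$. Replacing $\HH$ by $V$, we may assume that $\sum_na_n\Phi^n(Q)$ converges.

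\subsection{The cross term}

\begin{rem}[Strategy]
In \eqref{eq:step}, the term $(\beta-1)\n{g^k}_P^2$ is what the synchronous algorithm pays for adding many updates with the same mean. The cross term is what the asynchronous algorithm pays. Causality removes the noise from the cross term. The remainder is largest when overlapping updates have equal means, which is exactly what happens in a batch.
\end{rem}

Fix $K\ge1$ and $\theta\ge0$, and write $\omega=\omega(\theta)$. Let $P_k\succeq0$ be deterministic, with $P_k\preceq e^{\theta(k-l)}P_l$ for $l<k$. Sums over $k$ run over $0\le k<K$. Put
\[
X=\sum_k\EE\n{\hx^k}_{P_k}^2,\qquad \Gamma=\sum_k\EE\n{g^k}_{P_k}^2,\qquad Y=\sum_k\EE\n{\nu^k}_{P_k}^2 .
\]

\begin{lem}\label{lem:cross}
Under Assumption~\ref{as:obl},
\[
2\sum_k\EE\ip{G^k,g^k}_{P_k}\le\omega\Gamma,\qquad
\sum_k\EE\n{G^k}_{P_k}^2\le\omega^2\Gamma,\qquad
\sum_k\EE\n{Z^k}_{P_k}^2\le\omega Y .
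\]
If the schedule is causal, then $\EE\ip{Z^k,H\hx^k}=0$ for every deterministic matrix $H$.
\end{lem}

\begin{proof}
Let $u_l$ be $\n{g^l}_{P_l}^2$ or $\n{\nu^l}_{P_l}^2$. It is a function of $J_0,\ldots,J_l$ and $A_0,\ldots,A_l$, so $\EE[u_l\mid\cS_\infty]$ is $\cS_l$-measurable. Conditioning on $\cS_\infty$ and then on $\cS_l$ gives
\begin{equation}\label{eq:count}
\EE\Big[u_l\Big(|J_l|+\sum_{k>l}e^{\theta(k-l)}\mathbf 1\{l\in J_k\}\Big)\Big]\le\omega\,\EE u_l .
\end{equation}
For $l\in J_k$ we have $2\ip{g^l,g^k}_{P_k}\le\n{g^k}_{P_k}^2+e^{\theta(k-l)}\n{g^l}_{P_l}^2$. Summing over such pairs and using \eqref{eq:count} proves the first bound. The second follows from $\n{G^k}_{P_k}^2\le|J_k|\sum_{l\in J_k}\n{g^l}_{P_k}^2$, the bound $|J_k|\le\omega$, and \eqref{eq:count}. For the third, orthogonality given $\cS_\infty$ yields $\EE\n{Z^k}_{P_k}^2=\EE\sum_{l\in J_k}\n{\nu^l}_{P_k}^2$, and \eqref{eq:count} applies again.

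Now condition on a causal schedule. By \eqref{eq:async} and induction, $\hx^k$ is a function of $(A_l)_{l\in C_k}$. So for $l\in J_k$, the matrix $A_l$ is independent of the pair $(\hx^l,\hx^k)$. Hence $\ip{s(A_l-\bA)\hx^l,H\hx^k}$ has mean zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}

Take $\theta=0$ and $P_k=P=\beta\sum_n\Phi^n(Q)$. Then $\cD(P)=-Q$. Sum \eqref{eq:step} over $k<K$, drop $\EE\n{x^K}_P^2\ge0$, and use Lemma~\ref{lem:cross}:
\[
\sum_k\EE\n{\hx^k}_Q^2\le\n{x^0}_P^2-(s^{-1}-1)Y-(\beta-1-\omega)\Gamma+2\sum_k\EE\ip{Z^k,g^k}_P .
\]
Here $\n{x^0}_P^2$ is the right side of \eqref{eq:total}. For a causal schedule the last sum vanishes, by Lemma~\ref{lem:cross} with $H=sP\bA$. Letting $K\to\infty$ proves (a). Equality for the synchronous schedule follows from $\hx^k=y^{\lfloor k/B\rfloor}$.

Without causality, the last term is at most $2\sqrt{\omega Y\Gamma}\le Y+\omega\Gamma$. This is absorbed when $s\le1/2$ and $\beta\ge1+2\omega$, which proves (c).

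For (b), if $R_B<1$ then the right side of \eqref{eq:total} is finite for $Q=I$, so $\EE\n{\hx^k}^2\to0$. If $R_B\ge1$, then the synchronous schedule itself fails for some $x^0$. \qed

\subsection{The moving Lyapunov function: proof of Theorem~\ref{thm:weighted}}

We let the weights on the synchronous rounds travel at the speed of one round per $\beta$ jobs. Define
\[
W(t)=\beta\sum_{n\ge0}w(t+\beta n)\Phi^n(Q),\qquad P_k=e^{-\kappa k}W(k),\qquad H_k=P_k-P_{k-1}.
\]
The hypotheses give $\omega\le\beta$, $\theta\le\theta\beta\le1/80$ and $\kappa\le\theta/2$. Since $|w'|\le\theta w$, we have $W(t')\preceq e^{\theta|t-t'|}W(t)$. Hence Lemma~\ref{lem:cross} applies to $(P_k)$, and
\begin{equation}\label{eq:H}
-2\theta P_k\preceq H_k\preceq\theta P_k .
\end{equation}

\emph{Step 1: the first-order drift cancels.} Shifting the index of summation gives
\begin{equation}\label{eq:DW}
\cD(W(t))=\frac{W(t-\beta)-W(t)}{\beta}-w(t-\beta)Q .
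\end{equation}
By Taylor's theorem, in which the terms in $w'(t)$ cancel,
\[
\frac{w(t-\beta)-w(t)}{\beta}+w(t)-w(t-1)\le\frac{\beta+1}{2}\theta^2e^{\theta\beta}w(t)\le2\beta\theta^2w(t).
\]
Apply this to each term of $W$. We also have
\[
e^{\kappa k}H_k=W(k)-W(k-1)-(e^\kappa-1)W(k-1)
\]
and $(e^\kappa-1)W(k-1)\succeq0.98\,\kappa W(k)$. Since $0.98\,\kappa-2\beta\theta^2\ge36\beta\theta^2/\delta$, we obtain
\begin{equation}\label{eq:drift}
\cD(P_k)+H_k\preceq-e^{-\kappa k}w(k-\beta)Q-\frac{36\beta\theta^2}{\delta}P_k .
\end{equation}

\emph{Step 2: the noise is controlled by the mean.} By \eqref{eq:DW}, $\cD(P_k)\preceq\beta^{-1}(e^{\theta\beta}-1)P_k\preceq2\theta P_k$. Insert this in \eqref{eq:gen}, and use $s\le1$ and Cauchy--Schwarz:
\begin{equation}\label{eq:Y}
Y\le2\theta X+2\sqrt{X\Gamma}.
\end{equation}

\emph{Step 3: converting $x^k$ to $\hx^k$.} Expand $\ip{x^k,H_kx^k}$ using $x^k=\hx^k-G^k-Z^k$. The term $\ip{Z^k,H_k\hx^k}$ has mean zero by causality. So \eqref{eq:H} gives
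\[
\EE\ip{x^k,H_kx^k}\le\EE\Big[\ip{\hx^k,H_k\hx^k}+4\theta\n{\hx^k}_{P_k}\n{G^k}_{P_k}+2\theta\n{G^k}_{P_k}^2+2\theta\n{Z^k}_{P_k}^2\Big].
\]
By Lemma~\ref{lem:cross} and \eqref{eq:Y}, the last three terms, summed over $k$, are at most
\[
8\theta\omega\sqrt{X\Gamma}+2\theta\omega^2\Gamma+4\theta^2\omega X .
\]
Now $8\theta\sqrt{X\Gamma}\le\frac\delta2\Gamma+\frac{32\theta^2}{\delta}X$ and $2\theta\omega\le\delta/2$. Therefore
\begin{equation}\label{eq:convert}
\sum_k\EE\ip{x^k,H_kx^k}\le\sum_k\EE\ip{\hx^k,H_k\hx^k}+\delta\omega\Gamma+\frac{36\beta\theta^2}{\delta}X .
\end{equation}

\emph{Step 4: telescoping.} Write
\[
\n{x^{k+1}}_{P_k}^2-\n{x^k}_{P_{k-1}}^2=\big(\n{x^{k+1}}_{P_k}^2-\n{x^k}_{P_k}^2\big)+\ip{x^k,H_kx^k}.
\]
Take expectations and sum over $k<K$. By \eqref{eq:step}, Lemma~\ref{lem:cross} and \eqref{eq:convert},
\begin{align*}
-\n{x^0}_{P_{-1}}^2&\le\sum_k\EE\ip{\hx^k,(\cD(P_k)+H_k)\hx^k}-\big(\beta-1-(1+\delta)\omega\big)\Gamma+\frac{36\beta\theta^2}{\delta}X\\
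&\le-\sum_ke^{-\kappa k}w(k-\beta)\,\EE\n{\hx^k}_Q^2 ,
\end{align*}
where the second line uses \eqref{eq:drift}. Finally, $w(k-\beta)\ge e^{-\theta\beta}w(k)$ and $P_{-1}\preceq e^{\kappa+\theta}W(0)$, and $\theta\beta+\kappa+\theta\le3\theta\beta$. Let $K\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:count}}

Let $L=\ln(e\bar E/\eps)\ge1$ and $a=(\sqrt N/L)^{1/3}$. The $o(1)$ terms below refer to $a\to\infty$. Set
\[
h=a\sqrt N,\qquad\theta=\frac1{\beta h},\qquad k_0=\beta N(1+1/a),\qquad w(t)=\frac1{\cosh(\theta(t-k_0))}.
\]
Note that $h\ge a$ and $N/a=aLh$. Since $\omega(\cdot)$ is nondecreasing, Theorem~\ref{thm:weighted} applies once $a\ge80/\delta$.

For $n<N$ we have $w(\beta n)\le2e^{-aL}e^{-(N-n)/h}$. Also $\bar Ee^{-aL}\le\eps e^{-a}$ and $\sum_nw(\beta n)\le\pi h+1$. So the right side of \eqref{eq:weighted} is at most
\[
e^{3/h}\beta\eps\,(2he^{-a}+\pi h+1)=(1+o(1))\,\pi\beta h\,\eps .
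\]
On the left side keep only the indices with $|k-k_0|\le a\beta h$. They satisfy $\beta N\le k\le\beta N(1+2/a)$, so $\kappa k\le120/(\delta a^2)=o(1)$. Their weights $w(k)$ add up to $(1-o(1))\pi\beta h$. Hence a weighted average of $\EE\n{\hx^k}_Q^2$ over these indices is at most $(1+o(1))\eps$, and so is the smallest term. \qed

\subsection{Proof of Theorem~\ref{thm:nodes}}

Take $w(t)=e^{\theta t}$ and $Q=I$ in Theorem~\ref{thm:weighted}. If $e^{\theta\beta}R_B<1$, the right side of \eqref{eq:weighted} is bounded uniformly over $\n{x^0}=1$. So under the hypotheses of that theorem,
\begin{equation}\label{eq:rate}
e^{\theta\beta}R_B<1\quad\Longrightarrow\quad\la\ge\theta\,(1-40\beta\theta/\delta).
\end{equation}

\emph{Part (a).} Let $B=p$, $\beta=(c+\eps)p$, $\delta=\eps/6$ and $\gamma\le1/2$. Take any $0<\theta<-\beta^{-1}\ln R_p=\ls/(c+\eps)$. Then $\theta\beta\le2\gamma$ and $\theta p\le\gamma$. Lemma~\ref{lem:nodes} gives
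\[
1+(1+\delta)\omega(\theta)\le(1+\delta)(c+C\gamma)p .
\]
If $\gamma$ is small enough in terms of $\eps$, this is at most $\beta$, and also $\theta\beta\le\delta/80$ and $1-80\gamma/\delta\ge(c+\eps)/(c+2\eps)$. Apply \eqref{eq:rate} and let $\theta$ increase to $\ls/(c+\eps)$.

\emph{Part (b).} We must show that enlarging the batch by a constant factor barely changes the synchronous rate per job, for each $T$. For $u,v\ge0$ define
\[
\cL_{u,v}(P)=-\bA^TP-P\bA+u\,\EE[(A-\bA)^TP(A-\bA)]+v\,\bA^TP\bA ,
\]
and let $-\mu(u,v)$ be the largest real part of an eigenvalue of $\cL_{u,v}$.

\begin{lem}\label{lem:kingman}
For $u,v>0$, the function $\mu$ is nonincreasing in each variable and concave in $(\ln u,\ln v)$. If $\cL_{u,v}(I)\preceq-bI$ with $b\ge0$, then $\mu(u,v)\ge b$. If $\mathrm{id}+v\cL_{u,v}$ preserves positive semidefiniteness, its spectral radius is $1-v\mu(u,v)$.
\end{lem}

The second-moment map of \eqref{eq:sync} is $\mathrm{id}+B\cL_{1,B}$. By the variance formula for sampling without replacement, that of \eqref{eq:subset} is $\mathrm{id}+p\cL_{\alpha,p}$, where $\alpha=(m-p)/(m-1)$. Nonexpansiveness of $T$ means $S+S^T\succeq S^TS$, and so
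\begin{equation}\label{eq:LI}
\cL_{u,v}(I)\preceq\frac\eta m\Big(-1+\eta u\Big(1-\frac1m\Big)+\frac{\eta v}m\Big)S^TS .
\end{equation}
At $(u,v)=(\alpha,p)$ the bracket equals $\eta-1$, and $S$ is invertible. Hence $\mu_0:=\mu(\alpha,p)>0$. A given block is left untouched for $n$ rounds with probability $(1-p/m)^n$, so $1-p\mu_0\ge1-p/m$. Thus $\mu_0\le1/m$, and
\[
\ls=-p^{-1}\ln(1-p\mu_0)=(1+\cO(p/m))\mu_0 .
\]

Let $u_*=(1+\eta)/(2\eta)>1$ and $v_*=m(1-\eta)/(2\eta)$. By \eqref{eq:LI}, $\mu(u_*,v_*)\ge0$. Put $t=\ln5/\ln(v_*/p)$, so that $p^{1-t}v_*^t=5p$. For large $m/p$ we have $0<t<1$. We also have $\alpha^{1-t}u_*^t\ge1$, because $\ln\alpha\ge-2p/m$ while $t$ has order $1/\ln(m/p)$. Lemma~\ref{lem:kingman} gives
\[
\mu(1,5p)\ge(1-t)\mu_0,\qquad\text{and hence}\qquad R_{5p}\le e^{-5p(1-t)\mu_0}.
\]
Now take $B=\beta=5p$, $\delta=1/2$ and any $0<\theta<(1-t)\mu_0$. Since $\theta\le1/m$, Lemma~\ref{lem:nodes} shows that the hypotheses of Theorem~\ref{thm:weighted} hold for large $m/p$. Then \eqref{eq:rate} yields $\la\ge(1-t)(1-400p/m)\mu_0$. \qed

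\section{Nonlinear operators}\label{sec:nonlinear}

Now let $\HH=\HH_1\times\cdots\times\HH_m$ be a separable Hilbert space. Let $T$ be any nonexpansive operator with a fixed point, let $S=I-T$, and let $\eta\in(0,1)$. ARock is
\[
x^{k+1}=x^k-\Delta^k,\qquad\Delta^k=\eta\,\Pi_{i(k)}S\hx^k .
\]
The vectors $x^k,\hx^k$ are adapted to a filtration $(\cF_k)$. The block $i(k)$ is uniform, independent of $\cF_k$, and $\cF_{k+1}$-measurable. We set $x^k=x^0$ for $k<0$.

\begin{asmp}\label{as:nl}
One of the following holds.
\begin{enumerate}
\item[(i)] There are adapted sets $J_k$ with $J_0=\emptyset$ and $J_{k+1}\subset J_k\cup\{k\}$, such that $\hx^k-x^k$ is the sum of $\Delta^l$ over a subset of $J_k$. Moreover $\EE[\#\{k:l\in J_k\}\mid\cF_l,i(l)]\le\tau$ for all $l$.
\item[(ii)] As in \cite{HY}, $\hx_i^k=x_i^{k-j(k,i)}$. The delays $j(k)=\max_ij(k,i)$ are identically distributed, and $j(k)$ is independent of $(x^0,\ldots,x^k)$. Moreover $\EE j(k)^2\le\tau^2$.
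\end{enumerate}
\end{asmp}

Both cases allow inconsistent reads and unbounded delays. In case (i), the duration of a job may depend on its block.

\begin{thm}[The trajectories stay together]\label{thm:nonlinear}
Let Assumption~\ref{as:nl} hold with $p-1\le\tau\le(1-\eta)^2m/64$. Let $d$ be the distance from $x^0$ to the set of fixed points. ARock can be coupled with the synchronous algorithm \eqref{eq:subset}, started at $x^0$, so that
\[
\sup_{n\ge0}\EE\n{x^{np}-y^n}^2\le\frac{50}{(1-\eta)^2}\,\frac\tau m\,d^2 .
\]
Conversely, let $\eta=1/2$ and let every read have integer delay $\tau\in[1,m]$. For every $K$ there are a nonexpansive $T$ with unique fixed point $0$ and a point $x^0\ne0$ such that
\[
\EE\n{y^n}^2=(1-p/m)^nd^2\ \text{ for all }n,\qquad\EE\n{x^k}^2\ge\frac{\tau}{3m}d^2\ \text{ for }m+\tau\le k\le K .
\]
\end{thm}

So at any relative mean-square accuracy $\eps\gg\tau/m$, each algorithm reaches $(1+o(1))\eps$ whenever the other reaches $\eps$, after the same number of updates. Below the order $\tau/m$, the ratio of their iteration counts can be arbitrarily large.

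\subsection{Starting point}

Fix $K$ and let $\cE=\sum_{k<K}\EE\n{\Delta^k}^2$. An estimate of the following order for bounded delays underlies the result of \cite{FJ}.

\begin{lem}\label{lem:lag}
Under Assumption~\ref{as:nl}, $\sum_{k<K}\EE\n{x^k-\hx^k}^2\le(\sqrt\tau+2\tau/\sqrt m)^2\,\cE$.
\end{lem}

\begin{proof}
In case (i), define $b^k\in\mathbb R^m$ by $b_i^k=\sum_{l\in J_k}\n{\Pi_i\Delta^l}$. Then $\n{x^k-\hx^k}\le\n{b^k}$. If $l'<l$ both lie in $J_k$, then $l'\in J_l$. Therefore
\[
\n{b^k}^2\le\sum_{l\in J_k}\n{\Delta^l}\big(\n{\Delta^l}+2b^l_{i(l)}\big).
\]
Let $F=\sum_{k<K}\EE\n{b^k}^2$. Sum over $k$, and condition the terms with index $l$ on $(\cF_l,i(l))$. Since $\EE(b^l_{i(l)})^2=\EE\n{b^l}^2/m$, Cauchy--Schwarz gives $F\le\tau\cE+2\tau\sqrt{\cE F/m}$. Hence $\sqrt F\le(\sqrt\tau+2\tau/\sqrt m)\sqrt\cE$.

In case (ii), fix $j$, and let $b^{k,j}$ be defined as above from the sets $\{l\ge0:k-j\le l<k\}$. The same computation gives $\sum_{k<K}\EE\n{b^{k,j}}^2\le(\sqrt j+2j/\sqrt m)^2\cE$. We have $\n{x^k-\hx^k}\le\n{b^{k,j(k)}}$, and each $b^{k,j}$ is a function of $x^0,\ldots,x^k$. Average over the independent delay and apply Minkowski's inequality.
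\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonlinear}}

\emph{Comparison with the serial algorithm.} Let $z^{k+1}=z^k-\eta\Pi_{i(k)}Sz^k$, and put $u=S\hx^k-Sz^k$. Nonexpansiveness gives $\ip{\hx^k-z^k,u}\ge\frac12\n u^2$. Hence
\begin{align}
\EE[\n{x^{k+1}-z^{k+1}}^2\mid\cF_k]&\le\n{x^k-z^k}^2-\frac{\eta(1-\eta)}m\n u^2+\frac{2\eta}m\n{x^k-\hx^k}\n u\label{eq:two}\\
&\le\n{x^k-z^k}^2+\frac{\n{x^k-\hx^k}^2}{m(1-\eta)} .\label{eq:three}
\end{align}
The constant in Lemma~\ref{lem:lag} is at most $4\tau$, since $\tau\le m/4$. First let $z^0$ be the fixed point nearest to $x^0$. Then $u=S\hx^k$ and $\EE\n{\Delta^k}^2=\eta^2\EE\n u^2/m$. Summing \eqref{eq:two} gives
\[
0\le d^2-(1-\eta)\cE+4\sqrt{\tau/m}\,\cE,\qquad\text{so}\qquad\cE\le\frac{2d^2}{1-\eta}.
\]
Next let $z^0=x^0$. Summing \eqref{eq:three} gives, for every $K$,
\begin{equation}\label{eq:serial}
\EE\n{x^K-z^K}^2\le8\rho,\qquad\text{where }\rho=\frac{\tau d^2}{m(1-\eta)^2}.
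\end{equation}

\emph{Comparison with the synchronous algorithm.} Let $\Lambda_n=\sum_{k=np}^{np+p-1}\Pi_{i(k)}$, and let $v^{n+1}=v^n-\eta\Lambda_nSv^n$ with $v^0=x^0$. This is a run of ARock that satisfies Assumption~\ref{as:nl}(i), observed every $p$ jobs. So the previous bounds give
\[
\EE\n{v^n-z^{np}}^2\le8\rho,\qquad\frac{\eta^2p}{m}\sum_n\EE\n{Sv^n}^2\le\frac{2d^2}{1-\eta}.
\]
Form $U_n$ by completing the distinct blocks of round $n$ to a set of size $p$, uniformly at random. The $U_n$ are IID and uniform. Write $\Pi_{U_n}=\sum_{i\in U_n}\Pi_i$. By symmetry among the blocks, $\EE[\Lambda_n\mid U_n]=\Pi_{U_n}$. Each block is drawn a $\mathrm{Bin}(p,1/m)$ number of times, so for fixed $x$,
\[
\EE\n{(\Lambda_n-\Pi_{U_n})x}^2=\EE\n{\Lambda_nx}^2-\EE\n{\Pi_{U_n}x}^2=\frac{p(p-1)}{m^2}\n x^2 .
\]
Now write
\[
v^{n+1}-y^{n+1}=\big[v^n-y^n-\eta\Pi_{U_n}(Sv^n-Sy^n)\big]-\eta(\Lambda_n-\Pi_{U_n})Sv^n .
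\]
The two terms are orthogonal in $L^2$, as one sees by conditioning on $U_n$ and the earlier rounds. By nonexpansiveness, the bracket has mean square at most $\EE\n{v^n-y^n}^2$. Summing over rounds gives
\[
\EE\n{v^n-y^n}^2\le\frac{p-1}m\cdot\frac{2d^2}{1-\eta}\le2\rho .
\]
With \eqref{eq:serial}, the triangle inequality gives $\EE\n{x^{np}-y^n}^2\le(2\sqrt8+\sqrt2)^2\rho=50\rho$.

\emph{The lower bound.} Let $\HH=\mathbb R^m$ and $x^0=(1,\ldots,1)$. Let $T$ act on each coordinate by $t\mapsto-t$ for $t\ge0$ and $t\mapsto rt$ for $t<0$. For $0<r<1$ it is nonexpansive with unique fixed point $0$, and $d^2=m$. The synchronous algorithm sets each coordinate to $0$ at its first update, and the coordinate stays there. This gives the formula for $\EE\n{y^n}^2$.

Consider ARock at $r=1$, where an update subtracts $\max\{\hx^k_i,0\}$ from coordinate $i$. Suppose $i$ is first drawn among the first $m$ jobs, and is drawn again within the next $\tau$ jobs. Both jobs read the value $1$, so $x_i^k\le-1$ for all $k\ge m+\tau$. This event has probability at least $(1-1/e)^2\tau/m>\tau/(3m)$. For each $k$, $\EE\n{x^k}^2$ is continuous in $r$. The claim therefore holds for $r<1$ close enough to $1$. \qed

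\appendix
\section{Auxiliary results}

\subsection{The overlap of $p$ nodes}

\begin{proof}[Proof of Lemma~\ref{lem:nodes}]
Let $\cS_l$ record the nodes and starting times of jobs $0,\ldots,l$. The schedule is adapted to this filtration, which is independent of $(A_k)$. An applied update is seen by all later jobs, so the schedule is causal.

Job $l$ is missed exactly by jobs $l+1,\ldots,l+N_l$, where
\[
N_l=(p-1-|J_l|)+\sum_i\chi_i .
\]
The sum is over the other $p-1$ nodes, and $\chi_i$ counts the completions of node $i$ while job $l$ runs. The first term is nonzero only for jobs that start at time $0$.

Condition on $\cS_l$, and first suppose that $D$ is continuous. If $\chi_i\ge n+1$, then job $l$ lasts at least as long as the $n$ jobs that node $i$ runs after its current one, taken together. These $n+1$ durations are IID. With $\bar F(t)=\PP[D>t]$,
\[
\PP[\chi_i\ge n+1\mid\cS_l]\le\EE\bar F(D_1+\cdots+D_n)\le\big(\EE\bar F(D)\big)^n=2^{-n}.
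\]
So $\chi_i$ is stochastically dominated by a geometric variable $\chi$ of mean $2$. If $D$ is exponential, memorylessness gives $\EE[\chi_i\mid\cS_l]=1$. If $D$ is constant, then $\chi_i\le1$. In all cases $|J_l|+\EE[N_l\mid\cS_l]\le c(p-1)$.

The exponential weights add $\sum_{j=1}^{N_l}(e^{\theta j}-1)\le\theta N_l^2e^{\theta N_l}$. We have $N_l\le\sum_i(1+\chi_i)$, and $t\mapsto t^2e^{\theta t}$ is convex and increasing for $t\ge0$. For $\theta p\le1/2$, Jensen's inequality therefore gives
\[
\EE[N_l^2e^{\theta N_l}\mid\cS_l]\le p^2\,\EE\big[(1+\chi)^2e^{(1+\chi)/2}\big]=:Cp^2 .
\]
The constant $C$ is finite because $e^{1/2}<2$.

Until the starting time $t_k$ of job $k$, all $p$ nodes are busy with jobs $0,\ldots,k-1$. Each of these has mean duration $\EE D$, so $p\,\EE t_k\le k\,\EE D$.
\end{proof}

\subsection{Concavity in the logarithm of the batch size}

\begin{proof}[Proof of Lemma~\ref{lem:kingman}]
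Call a linear map positive if it preserves positive semidefiniteness. The map $e^{t\cL_{0,0}}:P\mapsto e^{-t\bA^T}Pe^{-t\bA}$ is positive. So are the two maps that multiply $u$ and $v$ in $\cL_{u,v}$. Iterating Duhamel's formula shows that $e^{t\cL_{u,v}}$ is positive, and that
\[
f_t(u,v):=\operatorname{tr}e^{t\cL_{u,v}}(I)=\sum_{i,j\ge0}c_{ij}(t)u^iv^j\qquad\text{with }c_{ij}(t)\ge0 .
\]
Thus $\ln f_t$ is nondecreasing in $u$ and $v$. By H\"older's inequality it is convex in $(\ln u,\ln v)$. The norm of a positive map is comparable to the trace of its value at $I$, so $-\mu=\lim_{t\to\infty}t^{-1}\ln f_t$. This proves the first claim.

If $\cL_{u,v}(I)\preceq-bI$, positivity gives $\partial_tf_t\le-bf_t$, and so $\mu\ge b$.

For the last claim we use the Perron--Frobenius theorem for cones \cite[Ch.~1]{BP}: a linear map that preserves a closed, pointed, convex cone with nonempty interior has its spectral radius as an eigenvalue. The spectral radius is then the largest real part of an eigenvalue, which is $1-v\mu(u,v)$.
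\end{proof}

\subsection{Sharpness of the batch size}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Identify $\mathbb R^2$ with $\mathbb C$, and let $A$ be multiplication by $(1-re^{\mathrm i\phi})/B$. Then $R_B=r^2$. Put $a=(1-re^{\mathrm i\phi})/\beta$. The asynchronous reads satisfy $\hx^0=\cdots=\hx^\tau=x^0$ and $\hx^{k+1}=\hx^k-a\hx^{k-\tau}$ for $k\ge\tau$. As in \cite{ASS}, their generating function is
\[
\sum_k\hx^kz^k=\frac{x^0}{1-z+az^{\tau+1}} .
\]
It has a pole at $z=e^{-\zeta}$ whenever $e^{\tau\zeta}(e^\zeta-1)=-a$. For small $a$ this equation has a solution
\[
\zeta=-a-(\tau+\tfrac12)a^2+\cO(|a|^3).
\]
At $r=1$ we have $a=(-\mathrm i\phi+\phi^2/2)/\beta+\cO(\phi^3)$, and therefore
\[
\operatorname{Re}\zeta=\frac{2\tau+1-\beta}{2\beta^2}\,\phi^2+\cO(\phi^3).
\]
This is positive for small $\phi>0$, and it remains positive for $r$ slightly below $1$. The pole then lies inside the unit disc, so $\hx^k$ is unbounded for every $x^0\ne0$.
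\end{proof}

\end{document}
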